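# On the priorities created by Shortest Queue First in an overloaded link

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shortest Queue First (SQF) scheduling with longest queue drop is meant to favor smooth, low-rate flows without classifying them. A fluid model cannot tell which of many flows it favors in overload, because every set of flows that fits in the link gives an equilibrium. We answer the question for $N$ independent, open-loop compound Poisson flows with bounded bursts and rates of the same order. Service is exponential, ties are broken at random, the offered load exceeds capacity by a constant factor, and the buffer per flow grows like a small power of $N$. We prove that, for large $N$ and any initial state, the link becomes within time $N^2$ an admission controller with strict priorities. Almost every flow has either an empty queue or at least an equal share of the buffer, and the flows with empty queues fill the link. Up to $o(N)$ exceptions, flows with a smaller peak burst size are admitted first, whatever their rates. When all bursts are single packets, slower flows are admitted first, and the number of admitted flows is asymptotically the largest possible. Closed-form expressions follow for the stationary throughput of traffic classes.

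## 1 Introduction

### 1.1 Implicit differentiation and per-flow scheduling

Under SQF a link keeps one virtual queue per flow and always serves a shortest nonempty queue. The queues share a buffer, managed by Longest Queue Drop (LQD) [1]. The combination has been proposed for protecting audio and video streams without marking their packets [2, 3].

Carofiglio and Muscariello [2] argue that SQF achieves the implicit differentiation of Cross-protect [4] with no admission control. They close by asking how the burstiness of uncontrolled (UDP) traffic affects this ability in a stochastic model. The question is sharpest in overload, where some flows must lose packets and the scheduler decides which.

### 1.2 Previous models

In the fluid model of [2], a constant-rate stream competing with one TCP flow suffers no loss. The idea that SQF favors smooth traffic is developed in [3] through analysis and experiments on an access line.

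The stochastic analyses known to us keep the number of queues fixed and the buffer infinite. Guillemin and Simonian [5, 6] solve two-queue models with load below one. Atar and Cohen [7] prove that at critical load one queue holds almost all the work during each long busy period. Their method does not determine the probability that a given queue plays this role.

We use a different scaling, with many queues and one proportionally fast server. It appears in [8] for a randomized longest-queue policy below capacity. Our result on burst sizes resembles the behavior of SRPT in overload, which completes only the jobs below a critical size [9]. Here, however, whole flows are selected, and a flow with a full queue has to find its way back into service.

### 1.3 Contribution

We determine the allocation that SQF with LQD selects in overload, for many open-loop flows with bounded bursts and a slowly growing buffer per flow. Sec. 2 explains why randomness is needed, and Sec. 3 gives the assumptions. Sec. 4 proves that the allocation is a strict priority by peak burst size and, for single-packet Poisson flows, a strict priority by rate. The proof has three parts.

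- The total rate of the flows with short queues settles at the link capacity (Sec. 4.1).
- Fluctuations around this critical load give almost every flow a fresh start within time $N^{4/5}$ (Sec. 4.2).
- After a fresh start, a flow keeps a short queue as long as many burstier flows do (Sec. 4.3) or, in the Poisson case, many faster flows do (Sec. 4.4).

Sec. 5 discusses the consequences and limits of the result.

## 2 Preliminary remarks

Feed the fluid model of [2] with constant-rate flows whose total rate exceeds the capacity $C$. Choose any set of flows of total rate at most $C$. Give them empty queues, and divide the buffer equally among the other flows. This state is an equilibrium, in which the chosen flows lose nothing and the others share the remaining capacity.

The fluid model therefore leaves three questions open:

i) Does the real system forget its initial state, and how quickly?

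ii) Which flows does it then serve?

iii) How does the answer depend on burstiness?

## 3 Stochastic model

### 3.1 Assumptions

Fix $a\in(0,1)$ and an integer $b\ge1$, and let $N\to\infty$.

- **Sources.** The $N$ flows are independent compound Poisson processes. Flow $i$ has mean rate $\lambda_i\le1$ packets per time unit. Its largest possible burst, or *peak burst size*, is $b_i\le b$ packets, and bursts of this size arrive at rate at least $a$. We write $\lambda(U)=\sum_{i\in U}\lambda_i$.
- **Link.** At the times of an independent Poisson process of rate $C$, one packet is served from a shortest nonempty queue. The link is overloaded:
$$aN\le C\le \sum_i\lambda_i-aN .$$
- **Buffer.** An arriving burst joins its queue. Then, while more than $B$ packets are stored, one packet is dropped from a longest queue. With $m=\lfloor B/N\rfloor-1$, we assume
$$\frac{\log m}{\sqrt{\log N}}\to\infty,\qquad m\le N^{a/100}. \tag{1}$$
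For example, $B=\lfloor N^{1+\delta}\rfloor$ with $0<\delta\le a/100$ is allowed.
- **Ties** are broken uniformly at random, for services and for drops.

The queue lengths $Q_i(t)$ form a finite Markov chain. The empty state is reachable from every state, so the stationary law is unique.

### 3.2 Notation and basic estimates

The *level* of a flow is its queue length. A flow is *low* if its level is at most $m$, and *high* otherwise. A *climb* is a passage of a flow from empty to high. A *gap* is a time at which all low flows are empty.

A drop always hits a queue of length at least $m+2$, and so leaves it high. Hence a high flow can become low only by a service at level $m+1$, which ends a gap.

| Symbol | Meaning |
|---|---|
| $\Lambda(t)$ | total rate of the low flows |
| $W(t)$ | number of packets held by the low flows |
| $L$ | $\log N$; by (1), every fixed power of $L$ is $m^{o(1)}$ |
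| $K$ | $\sqrt N\,m^{-2/5}$ |
| $R$ | $\sqrt N\,m^{3}$ |

Fix $\varepsilon\in(0,1)$ and $p>2$. All times are $O(N^p)$, and implied constants depend only on $a,b,\varepsilon$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability smaller than every power of $1/N$, uniformly in the initial state. We use three standard estimates, proved in Appendix A.

**(E1)** Let $Z$ count packets or events, with jumps at most $b$ and a polynomially bounded intensity whose integral is $\Gamma$. W.o.p., for all $s<t$,
$$|Z(s,t]-\Gamma(s,t]|\le L\sqrt{\Gamma(s,t]}+L^2 .$$

**(E2)** If successive trials each succeed with conditional probability at least $q$, then w.o.p. at least $qn/2-L^2$ of the first $n$ succeed, for all $n$. Among $n$ independent events of probability at most $q$, w.o.p. at most $2qn+L^2$ occur.

**(E3)** Let a set $U$ with $\lambda(U)\le C+2K$ be chosen at a stopping time, and let $d\ge1$ and $0<\tau\le1$. Except with probability $O\big((d+K\tau)/\sqrt{N\tau}\big)$, the number of service times exceeds the number of packets arriving to $U$ by at least $d$ at some moment in the next $\tau$ time units.

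There are polynomially many events in the horizon, w.o.p. Every set of flows used below is read from the past, at an event time or an integer time, by one of polynomially many rules. So (E1) and (E2) hold for all of them at once. Unless a probability is stated, each lemma and proposition holds w.o.p. simultaneously for all times and intervals concerned.

We sometimes *mark* distinct flows at stopping times and then test their later bursts. The test concerns a Poisson process of a common rate that is contained in, or contains, the burst times of the flow. For the $k$-th marked flow this process can be generated from a fresh independent copy. The outcomes are therefore i.i.d. in the order of marking, and (E2) applies.

## 4 Analytical results

**Theorem 1.** *Under the assumptions of Sec. 3.1, for every initial state, the following statements hold w.o.p., the first three at all times in $[N^2,N^p]$.*

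*(a) All but $N^{0.55}$ flows are empty or high. The total rate of the empty flows differs from $C$ by at most $N^{0.55}$.*

*(b) For every $\ell$: if at least $\varepsilon N$ flows with $b_i>\ell$ are empty, then all but $\varepsilon N$ of the flows with $b_i\le\ell$ are empty.*

*(c) Let $b=1$. For every $r$: if at least $\varepsilon N$ flows with $\lambda_i\ge r+\varepsilon$ are empty, then all but $\varepsilon N$ of the flows with $\lambda_i\le r$ are empty.*

*(d) Let $b=1$. Among the flows $i$ such that $\lambda(\{j:\lambda_j<\lambda_i+\varepsilon\})\le C-\varepsilon N$, all but $\varepsilon N$ lose no packet during $[N^2,N^p]$.*

**Corollary 2.** *Make the same assumptions.*

*(a) Divide the flows into a fixed number of classes $U_1,U_2,\dots$ Suppose either that the peak burst sizes increase strictly from each class to the next, or that $b=1$ and the rates increase by a fixed positive margin from each class to the next. The stationary throughput of class $k$ is*
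$$\overline X(U_k)=\min\Big\{\lambda(U_k),\ \Big(C-\sum_{l<k}\lambda(U_l)\Big)^+\Big\}+o(N).$$

*(b) Let $b=1$, and let $n^*$ be the largest number of flows whose total rate is at most $C$. W.o.p., the number of empty flows is within $\varepsilon N$ of $n^*$ throughout $[N^2,N^p]$.*

The corollary is proved in Appendix D.

**Observation 3.** Let half the flows be Poisson of rate $1$, let the other half have rate $0.1$, and let $C=0.45N$. If the slow flows send single packets, asymptotically all their traffic is carried. If they send packets in pairs, at the same mean rate, asymptotically all of it is lost. A max-min fair allocation would carry it in both cases.

### 4.1 The link settles at critical load

**Lemma 4.** *There is $h=O(m)$ such that, for $t\ge N^{3/2}$, all levels are at most $h$ and $\Lambda(t)\le C+K$.*

*Proof.* **1)** Let $y=\lceil4B/(aN)\rceil$ and $E=\sum_j(Q_j-y)^+$. At most $aN/3$ flows have level above $y-b$, so arrivals increase $E$ at rate at most $aN/3$.

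Suppose that $E>0$ throughout an interval of length $u\ge1$. Every drop then decreases $E$. By overload and (E1) there are at least $2aNu/3-B$ drops. Thus $0<2B+aNu/2-2aNu/3$, which gives $u=O(m)$. So every time is within $O(m)$ of an earlier time with $E=0$, and all levels are $O(m)$.

**2)** Let $s\ge m$ be a gap, and put $\tau=m/8$. Let $U$ be the set of flows of level at most $m/2$ at time $s-\tau$. Each receives at most $m/4$ packets by time $s$ and stays low. Hence it is empty at $s$, and all those packets have been served.

Any other flow that is empty at $s$ has been served at least $m/2\ge\lambda_j\tau$ times since $s-\tau$. Counting services and using (E1),
$$\Lambda(s)\,\tau\le C\tau+O(L\sqrt{N\tau}).$$
Therefore $\Lambda(s)\le C+K-1$. Until the next gap, $\Lambda$ increases at most once, by at most $1$.

It remains to treat the case in which $[t-u,t]$ contains no gap, where $u=N^{3/2}/2$. Each flow that is low at $t$ was then low throughout, and was served at least $\lambda_ju-O(L\sqrt u)$ times. Summing gives $\Lambda(t)\le C+O(NL/\sqrt u)\le C+K$. ∎

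From now on $t\ge N^{3/2}$, and we take $h\ge m$. Three consequences will be used often.

- At least $aN/2$ flows are high, so the server never idles.
- No flow is served more than $2h$ times in a time unit.
- Every flow is served or suffers a drop in every interval of length $\theta=4h/a$, since otherwise its level would exceed $h$.

**Lemma 5.** *(i) Let a set $G$ be chosen at time $s$. If $n$ of its flows are served while high in $[s,t]$, then at least $an/6-L^2$ of them pass from high to empty in $[s,t+1]$.*

*(ii) No flow stays low and nonempty for a time $mL^3$.*

*Proof.* Suppose that $j$ is served at level $x$, in a state satisfying the bounds of Lemma 4. We claim that, with conditional probability at least $a/3$, it is emptied within a time unit and before any other high flow is served.

This is trivial if $x=1$. Otherwise all other nonempty flows have level at least $x$. With probability at least $a/2$, the next event is a service, which brings $j$ to level $x-2$. It occurs within time $N^{-1/2}$ with probability $1-o(1)$.

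Let $U$ be the set of empty flows. With probability $1-o(1)$, the following hold during the next $N^{-1/2}$ time units:

- flow $j$ receives nothing, and no flow of $U$ becomes high;
- there are $o(N)$ drops;
- at some moment the services exceed the arrivals to $U$ by $h$, by (E3).

A drop from level $x-1$ would require all the other high flows to have fallen below $x$, which $o(N)$ drops cannot achieve. So, while $j$ is nonempty, every service goes to $U\cup\{j\}$. The third property then forces $j$ to empty, proving the claim.

For (i), start a trial at the first service received while high by each flow of $G$. Each trial is decided by the time the next begins, so (E2) applies. For (ii), such a flow is served at least once every $\theta$ time units. This gives $\Omega(L^3)$ trials more than one time unit apart, and one of them succeeds. ∎

The next lemma says that many flows can remain nonempty only if a fixed fraction of them are left unserved. It is proved in Appendix B.

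**Lemma 6.** *Let $\eta>0$ be a constant, $\eta\le v\le1$, $y\ge1$ and $t_1\ge t_0+y/\eta+1$. Let $U$ be a set, chosen at $t_0$, of flows that send bursts at rate at least $v+\eta$. Suppose that every service at a time $s\in[t_0,t_1]$ is at level at most $y+(v-\eta)(s-t_0)$. Then there are $\sigma\in[t_0,t_0+y/\eta+1]$ and $\Phi\subset U$ such that:*

*(i) only $O(|\Phi|+L^2)$ flows of $U$ are nonempty at $\sigma$;*

*(ii) no flow of $\Phi$ is served in $(\sigma+1,t_1]$ before its first drop after $t_0$.*

If $[t_0,t_1]$ contains no gap, a flow that suffers a drop is not served again in this interval. In that case the flows of $\Phi$ are not served at all in $(\sigma+1,t_1]$.

**Lemma 7.** *Suppose that $[t_0,t_1]$ contains no gap. Let $\sigma\ge t_0$ and $u=t_1-\sigma$, with $m/8\le u=O(m)$. Let $\Phi$ be any set of flows that are low at $t_0$ and are not served in $(\sigma+1,t_1]$. Then*
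$$a|\Phi|u/4\le W(\sigma)+2Ku .$$

*Proof.* Let $U_0$ be the set of low flows at $t_0$. Every service in $(\sigma,t_1]$ goes to a flow that has been low since $t_0$. So the number of services is at most $W(\sigma)$, plus the arrivals to $U_0$ in $(\sigma,t_1]$, minus the arrivals to $\Phi$ in $(\sigma+1,t_1]$. Each flow of $\Phi$ receives at least $au/4$ packets in the latter interval. The result follows from (E1), since $\lambda(U_0)\le C+K$ and $L\sqrt{Nu}=o(Ku)$. ∎

**Proposition 8.** *After time $2N^{3/2}$:*

*(a) $W=O(mK)$;*

*(b) $C-2R\le\Lambda\le C+K$;*

*(c) in each time unit there are $O(R)$ passages between low and high, and $O(R)$ flows are served while high;*

*(d) only $O(K)$ climbs end in any interval of length $m/8$.*

*Proof.* (a) Consider an interval of length $\kappa m$ without a gap, where $\kappa$ is a large constant. Apply Lemma 6 to the low flows, with $v=\eta=a/2$ and $y=m$. It gives $W(\sigma)=O(m(|\Phi|+L^2))$, with a constant independent of $\kappa$. For $\kappa$ large enough, Lemma 7 then gives $|\Phi|=O(K)$.

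So every interval of length $\kappa m$ contains either a gap or a time with $W=O(mK)$. When a gap ends, $W\le m$. Away from gaps, the increase of $W$ is at most the arrivals to low flows minus the services. Over a time at most $\kappa m$ this is $O(mK)$, which proves (a).

(b) An empty flow cannot become high in one burst. By (a), there are therefore $O(mK)$ passages from low to high per time unit.

Suppose that $\Lambda(s)\le C-R$. By (a) and (E1), at least $R/2$ services in $[s,s+1]$ go to flows that were high at $s$. They involve at least $R/(4h)$ distinct flows. By Lemma 5, $\Omega(R/m)$ flows become low by time $s+2$. Since $R/m\gg mK$, we get $\Lambda(s+2)\ge\Lambda(s)+1$.

Thus $\Lambda$ exceeds $C-R$ within time $2N$. It falls by only $O(mK)$ in two time units, so it remains above $C-2R$ afterwards.

(c) Each passage from high to low adds at least $a$ to $\Lambda$. By (b) and the bound on opposite passages, there are $O(R)$ of them per time unit. Lemma 5(i) then bounds the number of flows served while high.

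(d) A flow whose climb ends in $(s,s+m/8]$ has level in $(m/2,m]$ at time $s$. There are at most $2W(s)/m=O(K)$ such flows, and none ends two climbs in the interval. ∎

In the rest of the paper all times are at least $3N^{3/2}$.

### 4.2 Almost every flow is readmitted

Call a flow *locked* if the last packet that left its queue was dropped. A locked flow is high. A service to a locked flow is a *release*. Put $T=N^{3/4}$.

**Lemma 9.** *Every interval of length $T$ contains $\Omega(T\sqrt N m^{-3})$ releases.*

*Proof.* Divide the interval into windows of length $2\theta$. Call a window *quiet* if it contains at most $\sqrt Nm^{-2}$ changes between the locked and unlocked states. Put $d=\sqrt{N/m}$.

In a quiet window, apply Lemma 6 to the flows unlocked at its start, with $y=h$ and $v=\eta=a/2$. Every flow of $\Phi$ suffers a drop by time $\sigma+1+\theta$, so $|\Phi|\le\sqrt Nm^{-2}$. At most $\sqrt Nm^{-2}$ other flows have become unlocked. Hence the unlocked flows hold $O(h\sqrt Nm^{-2})\le d$ packets at time $\sigma$.

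Now, in any window, consider the first time at which the unlocked flows hold at most $d$ packets, if there is one before the last time unit. Their total rate is then at most $\Lambda+d\le C+2K$. By (E3), with conditional probability at least $1/2$, the services exceed their arrivals by $2d$ within a time unit. In that case at least $d$ services go to flows that were locked. There are then at least $d/(2h)>\sqrt Nm^{-2}$ releases, and the window is not quiet.

By (E2), a fixed fraction of the windows are not quiet. This gives $\Omega(T\sqrt Nm^{-3})\gg N$ changes. Lockings and releases alternate for each flow, so the lemma follows. ∎

We must still exclude that the same few flows are released again and again.

**Lemma 10.** *Let $G(t)$ be the set of flows that are high at $t_0$ and are not served in $(t_0,t]$. Then $|G(t_0+2T)|<\varepsilon N$.*

*Proof.* Suppose the contrary, and put
$$\tau=\frac{12}{a}\log m,\qquad \rho=m^{-13/a},\qquad D=\sqrt N\,m^{-5},\qquad \Delta=\sqrt N\,m^{6}.$$
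For an integer $k\in[t_0+\tau,t_0+2T-1]$, let $Y_{k,x}$ be the number of distinct flows released at level $x$ in $(k,k+1]$. Let $g_k=|G(k-\tau)|-|G(k+1)|$. We shall prove that
$$Y_{k,x}\ge2D\quad\Longrightarrow\quad g_k\ge\rho Y_{k,x}/20. \tag{2}$$

**1) Implication (2) suffices.** There are at most $h$ levels. A flow needs a burst between two releases at the same level, so it has at most $L^3$ such releases in a time unit. Lemma 9 gives $\sum_k\max_xY_{k,x}\ge5TD$. Terms smaller than $2D$ contribute at most $4TD$. Hence, by (2) and (1),
$$(\tau+2)N\ge\sum_kg_k\ge\rho TD/20\ge N^{1.07}/20,$$
which is false for large $N$.

**2) Reduction to the shortest queues.** Fix $k,x$ with $Y=Y_{k,x}\ge2D$, and suppose $g_k<\rho Y/20$. Let $s_1$ be the time at which $\lceil Y/2\rceil$ of these flows have been released at level $x$.

Take any $s\in[s_1,k+1]$ at which the shortest nonempty queue has length $x$. Among the flows at level $x$, let $n$ be locked and let $n_G$ belong to $G(s)$. We claim that
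$$n_G\ge\rho n/2. \tag{3}$$
Since ties are uniform, (3) makes the intensity of services to $G$ at least $\rho/2$ times that of releases at level $x$, throughout $(s_1,k+1]$. At least $Y/2-1$ such releases occur. By (E1), $g_k\ge\rho Y/20$, a contradiction. It remains to prove (3).

**3) The buffer constraint.** Let $\nu(u)$ be the number of nonempty flows at time $u$. By Proposition 8, it varies by $O(mR)$ over $[k-\theta,s]$.

An unlocked high flow has, in the last $\theta$ time units, either been served while high or become high. So there are $O(mR)$ such flows. As $x>m$, this gives
$$B\ge(x+1)\nu(s)-n-O(mR).$$
Let $u\in[k-\theta,s]$ be an instant with a drop, so that exactly $B$ packets are stored after it. Suppose that all levels are then at most $y\in\{x,x+1\}$, and that $n_u$ nonempty flows are below $y$. Then $B\le y\nu(u)-n_u$. Since $m^2R=o(\Delta)$, we obtain
$$(x+1-y)\,\nu(s)+n_u\le n+\Delta. \tag{4}$$

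If this applies with $y=x$ for some $u$, all but $\Delta$ nonempty flows have level $x$ at time $s$. Then $n_G\ge\varepsilon N-\Delta$, and (3) holds. We may therefore assume that every instant with a drop in $[k-\theta,s]$ leaves some queue of length at least $x+1$.

**4) Many recent drops are from level $x+1$.** Consider the $n$ locked flows at level $x$, together with the flows released at level $x$ in $(k,s]$. Let their number be $z$, so that $z\ge\max(n,Y/2)\ge D$.

Each such flow $j$ is locked at level $x$ at some time $s_j\in[k,s]$. Its last drop up to $s_j$ occurred at an instant $u\ge k-\theta$. Just after $u$, its level was at least the maximum level minus one, hence at least $x$. Its level does not decrease on $[u,s_j]$. So that drop was from level $x+1$, the maximum level after $u$ was $x+1$, and $j$ received no burst in $(u,s_j]$.

Call $j$ *old* if $u\le k-\tau$. If there are old flows, let $u_0\le k-\tau$ be the last instant with a drop that leaves maximum level $x+1$. All old flows have level $x$ at $u_0$ and receive no burst in the next $\tau$ time units. By (4) with $y=x+1$ and by (E2), their number is at most
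$$2e^{-a\tau}(z+\Delta)+L^2\le z/2 .$$
Hence at least $z/2$ drops from level $x+1$ occur in $(k-\tau,s]$.

**5) These drops also reach $G$.** From time $k-\tau$ on, mark a flow of $G(k-\tau)$ as soon as its level is at most $x$. At a drop from level $x+1$, every unmarked flow of this set is a longest queue. While fewer than $\varepsilon N/2$ flows are marked, such a drop marks a new one with probability at least $\varepsilon/2$. By (E2), at least $\varepsilon z/10$ flows are marked by time $s$.

A marked flow receives no burst in the next $\tau+1$ time units with probability at least $e^{-\tau-1}$. So at least $\rho z$ marked flows receive none up to time $s$. At most $g_k\le\rho z/10$ of them have been served. The others belong to $G(s)$ and have level at most $x$, hence exactly $x$. This proves (3). ∎

**Proposition 11.** *In every interval of length $N^{4/5}$, all but $\varepsilon N$ flows are empty at some time.*

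*Proof.* Use rounds of length $2T+1$. Suppose that at least $\varepsilon N$ flows have not yet been empty when a round starts. All but $o(N)$ of them are high. By Lemma 10 with $\varepsilon/2$, at least $\varepsilon N/2-o(N)$ of them are served while high in the first $2T$ time units. By Lemma 5, at least $a\varepsilon N/20$ of them are emptied in the round. This can happen in only a bounded number of rounds. ∎

### 4.3 Smaller bursts are protected

**Proposition 12.** *Consider an interval of length at most $N^{4/5}$ throughout which at least $\varepsilon N$ flows with $b_i>\ell$ are low. Only $o(N)$ flows with $b_i\le\ell$ make a climb within it.*

*Proof.* Let $V$ be the number of packets in queues of length at most $\ell$. It can increase in two ways. A service at level $\ell+1$ can raise it from $0$ to $\ell$. Otherwise it increases only through bursts of size at most $\ell$ arriving to low flows. These bursts bring packets at rate at most
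$$\Lambda-a\varepsilon N\le C-a\varepsilon N/2 .$$
While $V>0$, every service decreases $V$.

By (E1) and Proposition 8(a), $V$ first vanishes within time $O(mK/N)$, during which only $o(N)$ packets arrive. Afterwards it vanishes at least once in every subinterval of length $L^3/N$.

When an empty flow with $b_i\le\ell$ receives a burst, its packets are counted in $V$. After the initial period, it can therefore climb only if a second burst follows within time $L^3/N$. At any moment only $O(L^3)$ flows have had a burst so recently. By (E1), there are $O(N^{4/5}L^3)=o(N)$ such second bursts. ∎

### 4.4 Smaller rates are protected

In this subsection $b=1$. Fix a flow $i$, and call a flow *fast* if its rate is at least $\lambda_i+\varepsilon$.

The argument is as follows. While $i$ is nonempty, fast flows that overtake it receive no service. Only few can do so, or the remaining load would be too small to keep $i$ nonempty. The next lemma, proved in Appendix C, shows that few low flows of any kind can then be nonempty. A small fluctuation is then enough to empty $i$.

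**Lemma 13.** *Suppose that at time $t$ at least $\varepsilon N/2$ fast flows are low, and that $n_f$ of the low fast flows are nonempty. Then the number of nonempty low flows is $O(n_f+KL^3)$.*

**Proposition 14.** *Suppose that flow $i$ is empty and receives a packet at a time $t_0$ at which at least $\varepsilon N$ fast flows are low. Then it is empty again by time $t_0+m/4$, and stays low until then.*

*Proof.* Put $t_1=t_0+m/4$. By (E1), for $s\in[t_0,t_1]$,
$$Q_i(s)\le L^3+(\lambda_i+\varepsilon/3)(s-t_0)\le m. \tag{5}$$

**1) Flow $i$ has many opportunities.** Suppose that $i$ is nonempty throughout $[t_0,t_1]$. There is then no gap, and (5) bounds the level of every service.

Take $u\in[m^{1/10},m^{1/5}]$. Apply Lemma 6 from time $t_0+u$ to the low fast flows, with
$$\eta=\varepsilon/3,\qquad v=\lambda_i+2\varepsilon/3,\qquad y=2u .$$
It gives a time $\sigma\in[t_0+u,t_0+\gamma u]$, where $\gamma=2+6/\varepsilon$. Lemma 7 and Proposition 8(a) give $|\Phi|=O(K)$. So only $O(K)$ low fast flows are nonempty at $\sigma$.

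By Proposition 8(c), at least $\varepsilon N/2$ fast flows are still low. Lemma 13 shows that only $O(KL^3)$ low flows are nonempty. By (5), the flows of level at most $Q_i(\sigma)$ then hold at most
$$d=\sqrt N\,m^{-1/5}L^5$$
packets. Call a time an *opportunity* if $i$ is low and nonempty, $\Lambda\le C+K$, and this bound on the packets holds. We have found one in $[t_0+u,t_0+\gamma u]$.

**2) An opportunity is rarely missed.** The first opportunity in a given interval is a stopping time. Let $U$ be the set of flows whose level is then at most that of $i$, so that $\lambda(U)\le C+K$. Put $\tau=m^{-1/5}$.

Suppose that $i$ receives no packet in the next $\tau$ time units. Drops do not make any flow low, so every service goes to $U$ while $i$ is nonempty. If the services also exceed the arrivals to $U$ by $d$, then $i$ is emptied. By (E3), the conditional probability that $i$ is not emptied is at most
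$$\tau+O\Big(\frac{d+K\tau}{\sqrt{N\tau}}\Big)\le m^{-1/11}.$$

**3) Conclusion.** The choices $u=(2\gamma)^km^{1/10}$ give $\Omega(\log m)$ intervals that are more than one time unit apart. The probability that each contains an opportunity and that all the first opportunities are missed is $\exp(-\Omega(\log^2m))$. By (1), this is smaller than every power of $1/N$. A union bound over $i$ and $t_0$ completes the proof. ∎

### 4.5 Proof of Theorem 1

Part (a) follows from Proposition 8(a,b), because at most $W$ low flows are nonempty and $R\le N^{0.53}$.

We prove (b) and (c) together. Put $\zeta=a\varepsilon/10$. For (b), let $\mathcal P=\{i:b_i\le\ell\}$ and let $\mathcal H$ be its complement.

For (c), divide $[r,r+\varepsilon]$ into $\lceil1/\zeta\rceil$ parts of equal length $\eta\le\zeta$. The interior $(r',r'+\eta)$ of some part contains the rates of at most $\zeta N$ flows. Let $\mathcal P=\{i:\lambda_i\le r'\}$ and $\mathcal H=\{i:\lambda_i\ge r'+\eta\}$.

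In both cases at most $\zeta N$ flows lie outside $\mathcal P\cup\mathcal H$. Proposition 12, or Proposition 14 with $\eta$ in place of $\varepsilon$, gives the following property.

> $(\ast)$ In an interval of length at most $N^{4/5}$ throughout which at least $\zeta N$ flows of $\mathcal H$ are low, only $o(N)$ flows of $\mathcal P$ make a climb.

Suppose that at least $\varepsilon N$ flows of $\mathcal H$ are empty at time $t$. Let $s$ be the earliest time in $[t-N^{4/5},t]$ such that at least $\zeta N$ flows of $\mathcal H$ are low throughout $[s,t]$.

If $s>t-N^{4/5}$, at most $\zeta N+1$ flows of $\mathcal H$ are low at $s$. Between $s$ and $t$, the contribution of $\mathcal H$ to $\Lambda$ then rises by at least $a\varepsilon N-\zeta N-1$. That of $\mathcal P$ falls by $o(N)$, by $(\ast)$ and Proposition 8(a). That of the remaining flows falls by at most $\zeta N$. So $\Lambda$ rises by at least $a\varepsilon N/2$, contradicting Proposition 8(b).

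Hence $s=t-N^{4/5}$. By Proposition 11, all but $\varepsilon N/2$ flows have been empty in $[s,t]$. By $(\ast)$, all but $\varepsilon N/2+o(N)$ flows of $\mathcal P$ are low at $t$, and all but $o(N)$ of these are empty. This proves (b) and (c).

For (d), Proposition 8(b) shows that at all times at least $\varepsilon N/2$ low flows have rate at least $\lambda_i+\varepsilon$. By Proposition 14 with $\varepsilon/2$, flow $i$ stays low once it has been empty, and so loses nothing. By Proposition 11, all but $\varepsilon N$ flows have been empty in $[N^2-N^{4/5},N^2]$. ∎

## 5 Discussion and conclusions

***Burstiness.*** In the regime of Sec. 3.1, the question raised in [2] has a sharp answer. Peak burst size decides priority, and a difference of one packet outweighs any fixed ratio of mean rates. A smooth class whose total rate fits in the link is protected from burstier traffic even if its flows exceed the fair rate. A bursty class can be starved even if its flows are far below that rate.

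***Admission control.*** SQF with LQD performs a form of admission control by itself. For single-packet Poisson flows, it admits asymptotically as many flows as a controller that knows all the rates. The result is uniform in the initial state. It therefore applies again after any change of the source parameters, provided that they satisfy the assumptions and stay fixed for longer than $N^2$.

***Limits.*** The sources are open loop, so the reaction of TCP on the time scale of a round trip is not covered. The statements are asymptotic, and the proofs do not give useful error bounds at moderate $N$. We prove priority by rate only for $b=1$. The order within one burst class when other burst sizes are present remains open, as does the behavior for buffers outside the range (1).

## Appendix A. Auxiliary result 1: the basic estimates

These are standard martingale arguments; compare [10].

*(E1).* For $|\xi|\le1/b$, the process $\exp(\xi Z-(\xi+b\xi^2)\Gamma)$ is a supermartingale. Apply Markov's inequality between times at which $\Gamma$ reaches integer values, and optimize in $\xi$. Half of the stated bound fails with probability $e^{-\Omega(L^2)}$. A union bound and monotonicity give the claim for all intervals.

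*(E2).* If $S_n$ counts successes, $\exp(qn/2-S_n)$ is a supermartingale. The maximal inequality gives the first claim. For the second, the number $S$ of events that occur satisfies $\mathbb E e^S\le e^{2qn}$.

*(E3).* Let $M$ be the number of service times minus the arrivals to $U$, with its mean subtracted. It suffices that $M$ reach $d'=d+2K\tau$. Put $y=\sqrt{N\tau}$, and assume $y\ge d'$, since otherwise there is nothing to prove.

The martingale $M$ has jumps at most $b$ and variance rate at least $aN$. By optional stopping, it leaves $(-y,d')$ at the lower end with probability at most $(d'+b)/y$. Its mean exit time is at most $(d'+b)(y+b)/(aN)$. So it has not exited by time $\tau$ with probability $O(d'/y)$. ∎

## Appendix B. Auxiliary result 2: proof of Lemma 6

Let $\varphi(s)$ be the level of the service at time $s$. Choose a service time $s^*\in[t_0,t_1]$ that maximizes $\varphi(s)-vs$, and put $x=\varphi(s^*)$. Some service occurs in $[t_0,t_0+1]$, so $x\ge v(s^*-t_0)$. The hypothesis then gives $s^*\le t_0+y/\eta$. By the choice of $s^*$,
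$$\varphi(s)\le x+v(s-s^*)\qquad\text{for all services in }[s^*,t_1]. \tag{6}$$
In particular, all services in $I=[s^*,s^*+1/2]$ are at level at most $x$.

Mark a flow of $U$ at the first time in $I$ at which its level exceeds $x$. Call it *steady* if, for every $w\ge0$, it receives more than $vw-1/2$ bursts in the $w$ time units after its marking. A steady flow stays strictly above the line in (6). It is therefore not served between its marking and $t_1$, unless it first suffers a drop.

If $\Pi$ is a Poisson process of rate $v+\eta\le1$, then $e^{\eta(vw-\Pi(w))}$ is a supermartingale. So a marked flow is steady with probability at least $1-e^{-\eta/2}$.

Let $\Phi$ consist of the steady flows and of the flows of $U$ that suffer a drop in $(t_0,s^*+1/2]$. By (E2), applied to every service time in the role of $s^*$, the number of marked flows is $O(|\Phi|+L^2)$.

Let $n(s)$ count the flows of $U$ at level $x$ that are unmarked and have suffered no drop since $t_0$. A burst to such a flow either marks it or causes it a drop. So there are $O(|\Phi|+L^2)$ such bursts in $I$, while their intensity is at least $\eta n(s)$. By (E1), $n(u)=O(|\Phi|+L^2)$ for some $u\in I$.

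Let $\sigma$ be the last service at level $x$ in $[s^*,u]$. Just after it, at most one nonempty flow is below $x$. Every other nonempty flow of $U$ is marked by time $u$, or has suffered a drop in $(t_0,u]$, or is counted in $n(u)$. This proves (i). Since $\sigma\ge s^*$, (ii) also holds. ∎

## Appendix C. Auxiliary result 3: proof of Lemma 13

Put $r=\lambda_i+\varepsilon\le1$ and $t_0=\lfloor t-mL^3\rfloor$. A *spell* begins when an empty flow receives a packet. Its height follows the queue length until it reaches $0$ or $m+1$, and then stays at that value.

For $1\le x\le m+1$, let $F_x$ count the spells of fast flows that began after $t_0$ and have height at least $x$. Let $S_x$ be the same count for the other flows. Put
$$\kappa=a\varepsilon/8,\qquad D_x=F_x-\kappa S_x,\qquad E=N^{1/4}m^2 .$$
We bound $D_1$ from below by a maximum principle.

**1) Drifts.** Because ties are uniform, all spells of height $x\le m$ are served at a common rate $\beta_x(s)\ge0$. Fast spells below height $m+1$ rise at rate at least $r$, and the others at rate at most $r$. So, for $2\le x\le m+1$, the drift of $D_x$ is at least
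$$r(D_{x-1}-D_x)+\beta_x(D_{x+1}-D_x), \tag{7}$$
with the last term absent when $x=m+1$.

By Proposition 8, at least $\varepsilon N/4$ fast flows are empty at each time in $[t_0,t]$. Hence the drift of $D_1$ is at least
$$\kappa N+\beta_1(D_2-D_1). \tag{8}$$

**2) Fluctuations.** For $x\ge2$, the number of jumps of $D_x$ is at most twice the number of arrivals to nonempty low flows. This is $O(\sqrt Nm^2)$ by Proposition 8(a). By (E1), the integral $Y_x$ of the drift of $D_x$ satisfies $|D_x-Y_x|\le E$.

While $D_1<D_2$, the drift of $D_1$ is at least $\kappa N$ by (8), and its jump rate is at most $2N$. By (E1), $D_1$ falls by $O(L^2)$ over any such period. Considering the last time at which $D_1\ge D_2$, we obtain
$$D_1(s)\ge\min_{t_0\le u\le s}D_2(u)-E. \tag{9}$$

**3) A barrier.** Let $g_x(s)=3E(m+2-x)+10E(s-t_0)$. We claim that $Y_x>-g_x$ on $[t_0,t]$ for all $x\ge2$.

The functions $Y_x$ are continuous and piecewise linear, and start at zero. Suppose that equality first occurs at time $s$, for some $x$. Then
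$$D_x(s-)\le-g_x(s)+E,\qquad D_{x-1}(s-)\ge-g_x(s)-4E,$$
where the second inequality uses (9) when $x=2$. If $x\le m$, we also have $D_{x+1}(s-)\ge-g_x(s)+2E$.

By (7), the left derivative of $Y_x$ at $s$ is at least $-5E$. To reach the barrier it would have to be at most $-10E$. This proves the claim.

With (9) we get $D_1(t)\ge-O(EmL^3)\ge-K$, that is,
$$S_1(t)\le(F_1(t)+K)/\kappa .$$

**4) Counting flows.** By Proposition 8(d), only $O(KL^3)$ of these spells have reached height $m+1$. Hence $F_1(t)\le n_f+O(KL^3)$.

By Lemma 5(ii), each flow that is low and nonempty at $t$ has been empty or high since $t_0$. It carries one of the counted spells, unless it has not been empty since it last became low. At most one flow is in this situation, because a flow becomes low only when all other low flows are empty.

The number of nonempty low flows is therefore at most $F_1(t)+S_1(t)+1=O(n_f+KL^3)$. ∎

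## Appendix D. Proof of Corollary 2

(a) Theorem 1 is uniform in the initial state, so it applies to the stationary chain. The quantity $\min(Q_i,m)$ increases by the whole burst when a burst finds flow $i$ empty, and it decreases only through services. The stationary throughput of flow $i$ therefore satisfies
$$\overline X_i\ge\lambda_i\,\mathbb P(Q_i=0).$$
The left sides sum to at most $C$. By Theorem 1(a), the right sides sum to $C-o(N)$. So the throughput of any set of flows equals the expected total rate of its empty flows, up to $o(N)$.

Let $\mathcal P=U_1\cup\dots\cup U_k$, and take $\varepsilon$ smaller than the rate margin if there is one. By Theorem 1(b) or (c), either all but $\varepsilon N$ flows of $\mathcal P$ are empty, or fewer than $\varepsilon N$ other flows are empty. In both cases, Theorem 1(a) shows that the empty flows of $\mathcal P$ have total rate $\min\{\lambda(\mathcal P),C\}+O(\varepsilon N)$. Let $\varepsilon\to0$ and take differences in $k$.

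(b) Let $G$ be a set of $n^*$ slowest flows, $r^*$ their largest rate, and $Z$ the set of empty flows. Both sets have total rate $C+o(N)$, so
$$\lambda(G\setminus Z)=\lambda(Z\setminus G)+o(N).$$
If either difference has at most $\varepsilon N$ flows, both have $O(\varepsilon N)$ flows.

Otherwise apply Theorem 1(c) with $r=r^*-\varepsilon$ and with $r=r^*$. It shows that all but $\varepsilon N$ flows in each difference have rates within $\varepsilon$ of $r^*\ge a$. The two differences then have the same size up to $O(\varepsilon N)$.

In both cases $|Z|=n^*+O(\varepsilon N)$, and it remains to rescale $\varepsilon$. ∎

## References

[1] B. Suter, T. V. Lakshman, D. Stiliadis and A. K. Choudhury. Buffer management schemes for supporting TCP in gigabit routers with per-flow queueing. *IEEE Journal on Selected Areas in Communications* 17, 1999.

[2] G. Carofiglio and L. Muscariello. On the impact of TCP and per-flow scheduling on Internet performance (extended version). arXiv:0908.2721, 2009.

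[3] T. Bonald, L. Muscariello and N. Ostallo. Self-prioritization of audio and video traffic. *IEEE ICC*, 2011.

[4] A. Kortebi, S. Oueslati and J. Roberts. Cross-protect: implicit service differentiation and admission control. *IEEE HPSR*, 2004.

[5] F. Guillemin and A. Simonian. Stationary analysis of the Shortest Queue First service policy. arXiv:1305.3490, 2013.

[6] F. Guillemin and A. Simonian. Stationary analysis of the "Shortest Queue First" service policy: the asymmetric case. arXiv:1305.3496, 2013.

[7] R. Atar and A. Cohen. Serve the shortest queue and Walsh Brownian motion. *Annals of Applied Probability* 29, 2019.

[8] A. B. Dieker and T. Suk. Randomized longest-queue-first scheduling for large-scale buffered systems. arXiv:1306.5347, 2013.

[9] N. Bansal and M. Harchol-Balter. Analysis of SRPT scheduling: investigating unfairness. *ACM SIGMETRICS*, 2001.

[10] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability* 3, 1975.
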